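# A short proof of the oracle properties of the uniform adaptive LASSO in varying-coefficient partially linear models

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G08

**Keywords:** Adaptive LASSO; Local linear smoothing; Oracle property; Uniform sparsity; Varying-coefficient partially linear model

**Abstract.** We give an elementary proof of the oracle theorem of Wang and Kulasekera for the uniform adaptive LASSO, under their model, moment, bandwidth and tuning conditions. It uses a deterministic consequence of the optimality conditions, a uniform bound for kernel sums obtained from Markov's inequality, and the central limit theorem. Pointwise asymptotic normality is proved for every square-integrable kernel that their conditions allow. Uniform sparsity is proved for those of bounded variation, which include all the Lipschitz kernels covered by the original argument. An example shows that uniform sparsity can fail when no such regularity is assumed.

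## 1. Introduction

A varying-coefficient partially linear model lets some regression coefficients depend on an index variable and keeps the others fixed. With a response $Y$, an index $U\in[0,1]$ and covariates $X\in\mathbb R^p$, it can be written as

$$Y=X^\top\beta^*(U)+\varepsilon, \tag{1}$$

where each component of $\beta^*(\cdot)$ is a varying function, a nonzero constant or zero. Finding the structure of (1) means deciding which components of $\beta^*$ and of its derivative vanish identically.

Several methods combine kernel smoothing with shrinkage penalties such as the adaptive LASSO of Zou [15]. Meier and Bühlmann [11] proved an oracle property at a single time point for fixed designs. Wang and Xia [14] studied variable selection, Hu and Xia [7] the identification of constant coefficients, and Lee and Mammen [9] high-dimensional models. Wang and Kulasekera [13] introduced the uniform adaptive LASSO (ULASSO), which penalizes both the levels and the slopes of a local linear fit. Their main result, Theorem 2 of [13], says that with probability tending to one the vanishing components are estimated by zero on all of $[0,1]$, and that the other components have the oracle normal limits.

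The only proof of that theorem known to us is the original one, which has four parts. It imports a uniform convergence theorem of Mack and Silverman [10]. It obtains consistency by comparing values of the criterion on a sphere, following Fan and Li [4]. It obtains normality from epi-convergence [5,8]. Finally, it obtains sparsity from the Karush–Kuhn–Tucker (KKT) conditions.

We replace the last three arguments by one deterministic lemma and the imported theorem by a short direct estimate. The only limit theorem we quote is the Lindeberg central limit theorem. The normal limits are proved for square-integrable kernels, and the uniform statements for kernels of bounded variation. Remark 1 compares these requirements with those of [13].

Both lemmas have antecedents. Lemma 1 is a finite-sample form of familiar KKT reasoning; see Zou [15], Wainwright [12] and, closest to our version, Amann and Schneider [1]. Lemma 2 follows the classical plan of combining a grid with an exponential bound, as in Hansen [6]. Bounding an exponential by a product of quadratics is the device used by Catoni [2, Proposition 2.1].

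Our contribution is to make these ideas into a short, complete proof under the moment conditions of [13]. The general uniform bounds in [3,6,10] ask for bounded conditional moments of order greater than two, which those conditions do not supply. Lemma 2 needs only a conditional second moment and a bound on the largest observation. It involves no truncated variables, no truncation bias and no entropy calculation.

Section 2 defines the estimator and states the results. Section 3 shows that the kernel needs some regularity, and Section 4 concludes. The theorems are proved in the Appendix.

## 2. Methodology

Let $(Y_i,U_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,U,X)$ in (1), with $p$ fixed. As in [13],

$$E(\varepsilon\mid U,X)=0,\qquad E(\varepsilon^2\mid U,X)=\sigma^2(U).$$

The covariates are ordered so that $\beta_j^*\equiv0$ for $j>q$ and $\beta_j^{*\prime}\equiv0$ for $j>r$, where $r\le q\le p$. Put $B_1=\{1,\dots,q\}$ and $B_2=\{1,\dots,r\}$.

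### 2.1. Uniform adaptive LASSO

For a kernel $K$ and a bandwidth $h$, write $K_h(t)=K(t/h)/h$. At each $u\in[0,1]$, the ULASSO estimator $(\hat\beta(u),\hat\beta'(u))$ minimizes

$$Q_n(b,b')=\sum_{i=1}^n\{Y_i-X_i^\top b-(U_i-u)X_i^\top b'\}^2K_h(U_i-u)+\lambda_n\sum_{j=1}^p\frac{|b_j|}{w_j}+\gamma_n\sum_{j=1}^p\frac{|b'_j|}{v_j}$$

over $b,b'\in\mathbb R^p$, where $\lambda_n,\gamma_n\ge0$. The minimizer is unique on the events used in our proofs, and any choice may be made elsewhere.

The weights are positive random variables that do not depend on $u$. For $j\in B_1$ and $k\in B_2$, the weights $w_j$ and $v_k$ tend in probability to positive constants. For $j\notin B_1$ and $k\notin B_2$,

$$\alpha_{1n}w_j=O_p(1),\qquad \alpha_{2n}v_k=O_p(1),$$

for sequences $\alpha_{1n},\alpha_{2n}$ that grow faster than $\sqrt{\log n}$.

### 2.2. Technical assumptions and theoretical properties

We work under the six conditions of [13].

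- **C1.** On $[0,1]$, the density $f$ of $U$ has a positive lower bound and $f''$ is bounded.
- **C2.** Each $\beta_j^{*\prime\prime}$ exists and is bounded.
- **C3.** $K$ is a compactly supported, symmetric probability density.
- **C4.** $\Gamma(u)=E(XX^\top\mid U=u)$ is invertible for every $u\in[0,1]$. Both $\Gamma''(u)$ and $E(\|X\|^4\mid U=u)$ are bounded.
- **C5.** $(\sigma^2)''$ exists and is bounded.
- **C6.** For some $s>2$, $Y$ and the components of $X$ have finite absolute moments of order $2s$.

Here $\|\cdot\|$ is the Euclidean norm. Let $\mu_l=\int t^lK(t)\,dt$ and $\nu_l=\int t^lK^2(t)\,dt$. Index sets used as subscripts select subvectors and submatrices. For a $p\times p$ matrix $A$, the leading $q\times q$ and $r\times r$ blocks are $[A]_{11}$ and $[A]_{22}$.

The two theorems keep the numbers they have in [13]. The second is our object, and the first comes out of the same estimates.

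**Theorem 1.** *Assume (C1)–(C6), let $h\propto n^{-1/5}$, and let $K$ have bounded variation. If $h\lambda_n$ and $\gamma_n$ are $o(\sqrt{nh\log n})$, then*

$$\sup_{u\in[0,1]}\Big\{\|\hat\beta(u)-\beta^*(u)\|+h\|\hat\beta'(u)-\beta^{*\prime}(u)\|\Big\}=O_p\Bigg(\sqrt{\frac{\log(1/h)}{nh}}\Bigg).$$

**Theorem 2** (Oracle properties). *Assume (C1)–(C6), let $h\propto n^{-1/5}$ and $\nu_0<\infty$, and suppose that*

$$\frac{h\lambda_n}{\sqrt{nh}}\to0,\qquad \frac{\gamma_n}{\sqrt{nh}}\to0,\qquad \frac{h\lambda_n\alpha_{1n}}{\sqrt{nh\log n}}\to\infty,\qquad \frac{\gamma_n\alpha_{2n}}{\sqrt{nh\log n}}\to\infty. \tag{2}$$

1. *If $K$ has bounded variation, then*
$$P\big(\hat\beta_{B_1^c}(u)=0\text{ and }\hat\beta'_{B_2^c}(u)=0\text{ for all }u\in[0,1]\big)\to1.$$

2. *For each $u\in(0,1)$,*
$$\sqrt{nh}\,\Big\{\hat\beta_{B_1}(u)-\beta^*_{B_1}(u)-\tfrac12h^2\mu_2\beta^{*\prime\prime}_{B_1}(u)\Big\}\to^d\mathcal N\big(0,\ \nu_0\sigma^2(u)[f(u)\Gamma(u)]_{11}^{-1}\big).$$

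3. *For each $u\in(0,1)$,*
$$\sqrt{nh^3}\,\big\{\hat\beta'_{B_2}(u)-\beta^{*\prime}_{B_2}(u)\big\}\to^d\mathcal N\big(0,\ \nu_2\sigma^2(u)[\mu_2^2f(u)\Gamma(u)]_{22}^{-1}\big).$$

**Remark 1.** The statements in [13] list only (C3) for the kernel. However, $\nu_0<\infty$ is needed for the limit in part 2 to be defined. Moreover, the proofs in [13] rest on Lemma 1 of that paper, which requires a bounded Lipschitz kernel. Every compactly supported Lipschitz kernel has bounded variation, so our requirement is weaker; it also admits the uniform kernel. Section 3 shows that part 1 is false under (C3) alone.

**Remark 2.** We use (C6) only through $EY^4<\infty$. The smoothness of $f$, $\Gamma$ and $\sigma^2$ is used only through their continuity on $[0,1]$.

## 3. An example with an unbounded kernel

Let $K(t)=\frac38|t|^{-1/4}$ for $0<|t|\le1$, and $K(t)=0$ otherwise. Take $p=2$, $q=r=1$ and $\beta^*(u)=(u,0)^\top$. Let $U$ be uniform on $[0,1]$, let $X$ be uniform on the coordinate vectors $\{e_1,e_2\}$, and let $\varepsilon$ be standard normal, all independent. Then (C1)–(C6) hold and $\nu_0<\infty$.

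If $\hat\beta_2(u)=\hat\beta_2'(u)=0$, optimality in $b_2$ gives

$$2\,\Big|\sum_{i:\,X_i=e_2}K_h(U_i-u)\varepsilon_i\Big|\le\frac{\lambda_n}{w_2}.$$

If some $X_i$ equals $e_2$, the left side almost surely tends to infinity as $u\to U_i$, because the $i$th term diverges and the others stay bounded. The event in part 1 therefore has probability at most $2^{-n}$, for any tuning parameters and any positive weights.

## 4. Conclusion

The oracle properties of the ULASSO come from a separation of scales. After rescaling, the penalties on the active coordinates vanish and those on the inactive coordinates grow faster than $\sqrt{\log n}$. For a kernel of bounded variation, the score is uniformly $O_p(\sqrt{\log n})$. The optimality conditions then set the inactive coordinates to zero and reduce to the oracle normal equations, up to a vanishing error. We have not revisited Theorems 3 and 4 of [13], on estimation at the sample points and tuning by BIC.

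## Appendix

Write $N=nh$ and $T_i=(U_i-u)/h$, and note that $h^2\sqrt N$ is bounded. The letter $C$ denotes constants that do not depend on $n$ or $u$. Suprema over $u$ are taken on $[0,1]$.

**Lemma 1.** *Let $G$ be a symmetric matrix with eigenvalues in $[1/L,L]$. Let $Z$, $a$ and $\theta^*$ be vectors, with all $a_j\ge0$ and with $\theta^*_j=0$ outside an index set $S$. Let $\hat\theta$ minimize*

$$(\theta-\theta^*)^\top G(\theta-\theta^*)-2Z^\top(\theta-\theta^*)+2\sum_ja_j|\theta_j|, \tag{3}$$

*and put $\delta=\hat\theta-\theta^*$ and $\rho=\|Z\|+\|a_S\|$. Then $\|\delta\|\le L\rho$. If also $a_j>(1+L^2)\rho$ for all $j\notin S$, then*

$$\hat\theta_{S^c}=0\qquad\text{and}\qquad\|G_{SS}\delta_S-Z_S\|\le\|a_S\|.$$

**Proof.** Put $g=Z-G\delta$. Optimality in the $j$th coordinate says that $|g_j|\le a_j$ and $g_j\hat\theta_j=a_j|\hat\theta_j|$. For $j\notin S$ we have $\delta_j=\hat\theta_j$, so $g_j\delta_j\ge0$. Hence

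$$\|\delta\|^2/L\le\delta^\top G\delta=\delta^\top(Z-g)\le\delta^\top Z-\delta_S^\top g_S\le\rho\|\delta\|.$$

Thus $\|\delta\|\le L\rho$, and $\|g\|\le\|Z\|+L\|\delta\|\le(1+L^2)\rho$. Under the additional hypothesis, $|g_j|<a_j$ for $j\notin S$, which forces $\hat\theta_j=0$. Then $Z_S-G_{SS}\delta_S=g_S$, whose norm is at most $\|a_S\|$. □

**Lemma 2.** *Let $(U_i,\xi_i)$ be independent copies of $(U,\xi)$, where $U$ has a bounded density and $E(\xi^2\mid U)\le C$. Let $k$ have compact support and bounded variation, and put $H(u)=\sum_ik(T_i)\xi_i$. Suppose that $\tau=\tau_n\ge\sqrt{N/\log n}$ and $nP(|\xi|>\tau)\to0$. Then*

$$\sup_u|H(u)-EH(\bar u)|=O_p(\tau\log n),$$

*where $\bar u$ is $u$ rounded down to a multiple of $n^{-3}$.*

**Proof.** Scale $k$ so that its total variation is at most 1; then $|k|\le1$. Let $\Omega$ be the event that all $|\xi_i|\le\tau$ and that $|U_i-U_j|>n^{-3}$ for all $i\ne j$. We have

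$$P(\Omega^c)\le nP(|\xi|>\tau)+Cn^2n^{-3}\to0.$$

On $\Omega$, the $n$ intervals $[(U_i-u)/h,(U_i-\bar u)/h]$ are disjoint, so $|H(u)-H(\bar u)|\le\tau$ for every $u$. It therefore suffices to treat the grid points.

Fix a grid point $u$ and a sign, and put $\eta_i=\pm k(T_i)\xi_i/\tau$. Then $nE\eta_1^2\le CN/\tau^2\le C\log n$. The quadratic $1+x+x^2$ is positive everywhere and is at least $e^x$ for $|x|\le1$. Hence

$$E\big(1_\Omega\,e^{\sum_i\eta_i}\big)\le E\prod_i(1+\eta_i+\eta_i^2)=(1+E\eta_1+E\eta_1^2)^n\le e^{nE\eta_1}n^C.$$

By Markov's inequality,

$$P\big(\Omega\cap\{\pm(H(u)-EH(u))>(C+4)\tau\log n\}\big)\le n^{-4}.$$

Summing over the two signs and the $n^3+1$ grid points finishes the proof. □

We now put $Q_n$ in the form (3). Define

$$\theta=\sqrt N\binom{b}{hb'},\qquad\theta^*=\sqrt N\binom{\beta^*(u)}{h\beta^{*\prime}(u)},\qquad D_i=\binom{X_i}{T_iX_i},$$

and let $R_i=\beta^*(U_i)-\beta^*(u)-(U_i-u)\beta^{*\prime}(u)$. The $i$th residual in $Q_n$ is $\varepsilon_i+X_i^\top R_i-D_i^\top(\theta-\theta^*)/\sqrt N$. Up to a term free of $\theta$, the function $hQ_n$ therefore equals (3), with $Z=V+W$ and

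$$G=\frac1N\sum_iK(T_i)D_iD_i^\top,\qquad V=\frac1{\sqrt N}\sum_iK(T_i)D_i\varepsilon_i,\qquad W=\frac1{\sqrt N}\sum_iK(T_i)D_iX_i^\top R_i,$$

$$a_j=\frac{h\lambda_n}{2\sqrt N\,w_j},\qquad a_{p+j}=\frac{\gamma_n}{2\sqrt N\,v_j}\qquad(1\le j\le p).$$

The vector $\theta^*$ vanishes outside $S=\{1,\dots,q\}\cup\{p+1,\dots,p+r\}$. Neither $a$ nor $S$ depends on $u$. We write $A(u)=f(u)\Gamma(u)$, which is continuous and positive definite on $[0,1]$.

One moment bound serves for both the uniform estimate and the central limit theorem. Since $\beta^*$ is bounded, $E\varepsilon^4<\infty$. Since $\sigma^2$ is bounded, $E(\|X\|^4\varepsilon^2)=E\{\|X\|^4\sigma^2(U)\}<\infty$. Consequently

$$E\|X\varepsilon\|^{8/3}=E\big\{(\|X\|^4\varepsilon^2)^{2/3}(\varepsilon^4)^{1/3}\big\}\le E(\|X\|^4\varepsilon^2)+E\varepsilon^4<\infty. \tag{4}$$

The exponent $8/3$ is enough because $nN^{-4/3}=O(n^{-1/15})$.

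**Proof of Theorem 1.** We first bound $G$. For $z=(x^\top,y^\top)^\top$ with $x,y\in\mathbb R^p$,

$$z^\top EG(u)\,z=\int_{\{t:\,u+ht\in[0,1]\}}K(t)\,(x+ty)^\top A(u+ht)(x+ty)\,dt.$$

For small $h$ and every $u$, the range of integration contains the positive or the negative half of the support of $K$. Each half has mass $1/2$, and if $z\ne0$ then $x+ty$ vanishes for at most one $t$. So both quadratic forms $\int_{\pm t>0}K(t)\|x+ty\|^2dt$ are positive definite. It follows that, for large $n$, the eigenvalues of $EG(u)$ are bounded away from $0$ and $\infty$ uniformly in $u$.

Apply Lemma 2 to the entries of $NG$, with $k(t)=t^lK(t)$ for $l=0,1,2$, with $\xi$ an entry of $XX^\top$, and with $\tau=\sqrt n$. By (C4), $E(\xi^2\mid U)\le C$ and $nP(|\xi|>\sqrt n)\le E(\xi^21_{\{\xi^2>n\}})\to0$. Thus the entries of $G(u)-EG(\bar u)$ are uniformly $O_p(\sqrt n\log n/N)=o_p(1)$. For some constant $L$ we conclude that

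$$P\big(\text{the eigenvalues of }G(u)\text{ lie in }[1/L,L]\text{ for all }u\big)\to1. \tag{5}$$

Next apply Lemma 2 to the entries of $\sqrt N\,V$, which have mean zero, with $\xi$ an entry of $X\varepsilon$ and $\tau=\sqrt{N/\log n}$. Here $E(\xi^2\mid U)\le\sigma^2(U)\operatorname{tr}\Gamma(U)\le C$, and $nP(|\xi|>\tau)\le Cn\tau^{-8/3}\to0$ by (4). This gives $\sup_u\|V\|=O_p(\sqrt{\log n})$.

By (C2), $\|R_i\|\le Ch^2$ whenever $K(T_i)\neq0$. Since $\|X_i\|\le\|D_i\|$, we get $\|W\|\le Ch^2\sqrt N\operatorname{tr}G$, which is uniformly $O_p(1)$ by (5). Therefore

$$\sup_u\|Z(u)\|=O_p(\sqrt{\log n}). \tag{6}$$

The hypotheses of the theorem give $\|a_S\|=o_p(\sqrt{\log n})$, so Lemma 1 yields $\sup_u\|\delta\|=O_p(\sqrt{\log n})$. Dividing by $\sqrt N$ proves the theorem, since $\log(1/h)\asymp\log n$. □

**Proof of Theorem 2.** By (2) and the conditions on the weights,

$$\|a_S\|\to^p0,\qquad a_j/\sqrt{\log n}\to^p\infty\quad(j\notin S). \tag{7}$$

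If $K$ has bounded variation, then (5)–(7) show that, with probability tending to one, all hypotheses of Lemma 1 hold at every $u$ simultaneously. This proves part 1.

For parts 2 and 3, fix $u\in(0,1)$ and assume of the kernel only (C3) and $\nu_0<\infty$. Write $A=A(u)$. We find the limits of $G$, $W$ and $V$ in turn.

For $l=0,\dots,3$, let $M_l=N^{-1}\sum_iK(T_i)T_i^lX_iX_i^\top$. For small $h$ its mean is $\int t^lK(t)A(u+ht)\,dt$, and its entries have variance $O(1/N)$ by (C4). So $M_l\to^p\mu_lA$. As $\mu_0=1$ and $\mu_1=0$,

$$G=\begin{pmatrix}M_0&M_1\\M_1&M_2\end{pmatrix}\to^p\operatorname{diag}(A,\mu_2A), \tag{8}$$

and this limit is positive definite.

Taylor's formula gives $R_i=\frac12h^2T_i^2\beta^{*\prime\prime}(u)+o(h^2)$, uniformly over the $i$ with $K(T_i)\ne0$. Using $\mu_3=0$ and (8), we obtain

$$W=\frac{h^2\sqrt N}{2}\binom{M_2\,\beta^{*\prime\prime}(u)}{M_3\,\beta^{*\prime\prime}(u)}+o(1)\operatorname{tr}G=Gm+o_p(1),\qquad m=\frac{h^2\sqrt N\mu_2}{2}\binom{\beta^{*\prime\prime}(u)}{0}. \tag{9}$$

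The vector $m$ is bounded and vanishes outside $S$.

The vector $V$ is the sum of the independent, identically distributed, centered vectors $\zeta_i=N^{-1/2}K(T_i)D_i\varepsilon_i$. Its covariance matrix is

$$\int K^2(t)\,\sigma^2(u+ht)\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\otimes A(u+ht)\,dt\ \to\ \Sigma:=\sigma^2(u)\operatorname{diag}(\nu_0A,\nu_2A).$$

We have $\|\zeta_1\|\le CN^{-1/2}K(T_1)\|X_1\varepsilon_1\|$. For $c,J>0$, split according to whether $K(T_1)>J$. Using $E(\|X\varepsilon\|^2\mid U)\le C$ in the first case and (4) in the second gives

$$nE\big(\|\zeta_1\|^21_{\{\|\zeta_1\|>c\}}\big)\le C\int_{\{K>J\}}K^2(t)\,dt+Cc^{-2/3}J^{8/3}\,nN^{-4/3}.$$

Letting $n\to\infty$ and then $J\to\infty$ verifies Lindeberg's condition. Hence $V\to^d\mathcal N(0,\Sigma)$.

In particular, $Z=V+W=O_p(1)$. By (7) and (8), all hypotheses of Lemma 1 hold at $u$ with probability tending to one. Its last conclusion, together with (9), gives

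$$G_{SS}(\delta-m)_S=V_S+o_p(1).$$

Since $G_{SS}\to^p\operatorname{diag}([A]_{11},\mu_2[A]_{22})$, Slutsky's lemma yields

$$(\delta-m)_S\to^d\mathcal N\Big(0,\ \sigma^2(u)\operatorname{diag}\big(\nu_0[A]_{11}^{-1},\ \nu_2\mu_2^{-2}[A]_{22}^{-1}\big)\Big).$$

The first $q$ coordinates of $(\delta-m)_S$ form the left side of part 2, and the last $r$ form the left side of part 3. □
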